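# Tower-of-Exponentials Budgets for M-UCB Prompt Selection with Misspecified Linear Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate model lets the scores of a few prompts guide the evaluation of many others. Zhang, He, Righter and Zheng combine such a model with a bonus for rarely evaluated prompts. They prove that the resulting rule, M-UCB, is consistent when the scores are drawn from the surrogate's prior. We determine how far this guarantee can be strengthened for Bayesian linear surrogates with a standard normal prior, assuming bounded scores, bounded real-valued representations and unit Gaussian noise. Consistency extends to every score vector, however badly the surrogate fits. Under the logarithmic exploration schedule of Zhang et al., one finite budget also suffices for all instances with $N$ prompts in dimension $d\le N$. However, at fixed accuracy, confidence and warm-up size, the least such budget is a tower of exponentials of height $\Theta(Nd)$. The height is $(1+o(1))Nd$ when $d=o(N)$. In our examples, with high probability, the best prompt is not evaluated once during this time. With a warm-up of polynomial length, exploration weights $t^a$ with $0<a<1/2$ can still require a doubly exponential budget. Clipping the surrogate's predictions to the score range makes the budget polynomial in $N$.

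## 1 Introduction

Choosing a prompt for a language model is a costly statistical task. Each evaluation returns a noisy score, and the candidate set may be large relative to the budget. It is therefore attractive to represent prompts by vectors and to predict their scores with a surrogate model. These predictions can be poor, since prompts with almost identical representations may score very differently. A selection procedure should be able to recover from such errors.

Zhang et al. [17] propose the modified upper confidence bound (M-UCB), which evaluates a prompt maximizing

$$
\mu_t(i)+\beta_t\big(\sigma_t(i)+\gamma(r_i(t))\big).
$$

Here $\mu_t$ and $\sigma_t$ are the posterior mean and standard deviation, $r_i(t)$ counts the evaluations of prompt $i$, and $\beta_t\to\infty$. The count bonus $\gamma$ does not depend on the surrogate, so it is a natural safeguard against a poor fit. Theorem 1 of [17] uses it to prove consistency for almost every score vector under the prior. That theorem gives no rate, and the authors name the absence of a sample-efficiency theory as a limitation.

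Two questions follow. Does the count bonus protect the user at every score vector? If so, what budget does this protection require? For linear surrogates, we show that the protection always takes effect, but only after a tower of exponentials in the worst case. By comparison, equal allocation needs $O(N\log N)$ evaluations for $N$ prompts, at fixed accuracy and confidence.

### 1.1 Overview of Method and Results

Write $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$. Let $\log^*x$ be the least $k$ with $\operatorname{tow}(k)\ge x$. All results concern the Gaussian linear surrogate of Assumption 1 below, in dimension $d\le N$.

1. **A guarantee for every score vector.** M-UCB is consistent under arbitrary misspecification. For $\beta_t=\sqrt{2\log t}$ and fixed accuracy, confidence and warm-up size, a budget of $\operatorname{tow}(Nd+\log^*N+O(1))$ suffices on every instance (Theorem 1). No conditioning assumption on the representations is needed.

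2. **A matching lower bound.** For the same schedule and large $N$, we construct instances on which the best prompt remains unevaluated for $\operatorname{tow}(d\lfloor N-4d-2\sqrt N\rfloor)$ rounds with probability at least $1-1/N$ (Theorem 2). The height of the worst-case budget is thus $\Theta(Nd)$, with leading constant one when $d=o(N)$.

3. **Changes to the acquisition function.** With a polynomial warm-up, a tower already occurs for straight-line regression with scores in $[0,1]$. In that model, $\beta_t=t^a$ with $0<a<1/2$ can require a doubly exponential budget (Theorem 3). The budget becomes polynomial in $N$ if $a>1/2$ or if the posterior mean is clipped (Proposition 1).

### 1.2 Literature Review

M-UCB combines the bonuses of UCB [2] and GP-UCB [14]. Optimistic rules without a count bonus can fail permanently. Ghosh et al. [10] show linear regret under misspecification, and Ben Yahmed et al. [5] show it for a confidence radius that is too small. Lattimore et al. [11], Bogunovic and Krause [6], and Maran and Szepesvári [12] give guarantees in terms of the approximation error. The query lower bounds in [11] hold for all algorithms and are at most linear in the number of alternatives. We study a rule that always recovers and ask how long recovery takes.

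Logarithmic exploration is known to be slow for selecting the best alternative [7]. The closest precedent for our lower bound is the tower bound for the tree-search algorithm UCT, due to Coquelin and Munos [8] and revisited by Orseau and Munos [13]. There, logarithmic bonuses are nested along the levels of a tree. We use the same principle that each delay is exponential in the previous one. Our problem has a single level of alternatives, and the delays are linked through the regression weights. The height exceeds the number of alternatives by a factor of order $d$.

Our upper bound starts from the fact that a weighted least squares solution is an average of interpolants [4]; see [9] for the ridge version. This fact implies the classical boundedness of such solutions over all weights [15, 16], which gives our consistency statement. That bound depends on the representations. To remove the dependence, we count the scales of their Gram determinants by a pigeonhole argument in the style of Siegel's lemma. The count is an elementary quantitative analogue of Abhyankar's inequality for valuations [1].

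## 2 Problem Description

There are $N\ge2$ prompts. Prompt $i$ has a representation $z_i\in\mathbb R^d$ and a mean score $v_i$. A warm-up evaluates $N_W<N$ designated prompts $R$ times each, at cost $T_W=N_WR\ge2$. An *instance* consists of the representations, the scores and the designated prompts.

**Assumption 1.**

1. We have $1\le d\le N$, $\|z_i\|\le1$ and $v_i\in[-1,1]$. The scores are fixed and need not be related to the representations.
2. An evaluation of prompt $i$ returns $v_i$ plus independent $\mathcal N(0,1)$ noise.
3. The surrogate is $z\mapsto z^\top\boldsymbol W$, with prior $\boldsymbol W\sim\mathcal N(0,I_d)$ and unit noise variance.
4. The count bonus is $\gamma(r)=2/\sqrt{r+1}$. Posterior moments and maximizers are exact, and ties are broken by any rule based on the history.

This surrogate is the Bayesian linear regression and finite-rank Gaussian process of [17, Appendix C]. The case $d=N$ covers every centered Gaussian prior on the scores with variances at most one. The function $\gamma$, the schedule $\beta_t=\sqrt{2\log t}$ and the warm-up $(N_W,R)=(5,3)$ are the choices in [17, Appendix E.2].

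Time $t$ means that $t$ evaluations have been made. Let $\bar y_i(t)$ be the sample mean of prompt $i$, set to zero if $r_i(t)=0$. We omit $t$ when it is clear. The posterior is given by

$$
V_t=I_d+\sum_i r_iz_iz_i^\top,\qquad w_t=V_t^{-1}\sum_i r_i\bar y_iz_i,\qquad \mu_t(i)=z_i^\top w_t,\qquad \sigma_t^2(i)=z_i^\top V_t^{-1}z_i .
$$

At each time $t\ge T_W$, M-UCB selects a maximizer of the *index*

$$
\alpha_t(i)=\mu_t(i)+\beta_t\big(\sigma_t(i)+\gamma(r_i)\big),\qquad \beta_t>0.
$$

At budget $T$ it recommends an evaluated prompt $\widehat i_T$ with the largest sample mean.

Since $V_t\succeq I_d+r_iz_iz_i^\top$, we have $\sigma_t(i)\le(1+r_i)^{-1/2}$. Therefore

$$
\mu_t(i)+\frac{2\beta_t}{\sqrt{1+r_i}}\le\alpha_t(i)\le\mu_t(i)+\frac{3\beta_t}{\sqrt{1+r_i}}. \tag{1}
$$

We also use the quantity $Q_t=w_t^\top V_tw_t=\|w_t\|^2+\sum_i r_i\mu_t(i)^2$. By Cauchy–Schwarz,

$$
|\mu_t(i)|\le\sqrt{Q_t/(1+r_i)}. \tag{2}
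$$

Fix $\varepsilon,\delta\in(0,1)$. We call $T_0\ge T_W$ *sufficient* if, for every instance and every $T\ge T_0$,

$$
\mathbb P\Big(v_{\widehat i_T}\ge\max_i v_i-\varepsilon\Big)\ge1-\delta .
$$

Let $T^*(N,d)$ be the least sufficient budget when $\beta_t=\sqrt{2\log t}$. Throughout, we write

$$
m=\lceil8\varepsilon^{-2}\log(4N/\delta)\rceil .
$$

## 3 Consistency & Uniform Budget

In this section, we extend the consistency result of [17] to every score vector and give a budget that is valid for all instances.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) If $\beta_t\to\infty$, then on every instance, with probability one, $\widehat i_T$ is a best prompt for all sufficiently large $T$.*

*(b) With $H_0=16N^2m^2+T_W$,*

$$
T^*(N,d)\le\operatorname{tow}\big(Nd+5+\log^*H_0\big).
$$

The count bonus forces exploration once $\beta_t$ is large relative to $\|w_t\|$. The weights are bounded on each instance, but nearly dependent representations can make that bound arbitrarily large. Part (b) holds because a very close dependence also takes very long to affect the posterior. To delay exploration without interruption, an instance needs near-dependences at a succession of scales. We show that $Nd$ real coordinates supply at most $Nd+1$ widely separated scales. Appendix A.1 contains the proof.

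## 4 Lower Bound

We now show that almost all of these scales can be used.

**Theorem 2.** *Fix $N_W$ and $R$, and let $\beta_t=\sqrt{2\log t}$. There is $N_0$ with the following property. Suppose that $N\ge N_0$, $d\ge1$ and*

$$
k_*:=d\,\big\lfloor N-4d-2\sqrt N\big\rfloor\ge1 .
$$

*Then there is an instance satisfying Assumption 1, with one score equal to $1$ and all others equal to $-1$, such that*

$$
\mathbb P\big(\text{the best prompt is unevaluated at time }\operatorname{tow}(k_*)\big)\ge1-1/N .
$$

To see the mechanism, take one coordinate and ignore the noise. If all evaluated prompts have score $-1$ and representations $x_i\ge0$, then

$$
w_t=-\frac{\sum_i r_ix_i}{1+\sum_i r_ix_i^2}.
$$

A prompt with a tiny $x_i$, which we call a *decoy*, has a prediction near zero and is evaluated often. These evaluations increase the numerator but hardly change the denominator. Once $w_t\approx-h$, a prompt at $x=1$ is excluded until $\beta_t$ is of order $h$, which takes exponentially long. During this wait, an exponentially smaller decoy is evaluated often enough to make $|w_t|$ exponentially larger. Each decoy thus adds one level to the tower.

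To obtain height $Nd$, we reuse the same decoys in every coordinate. When a coordinate is exhausted, two prompts called *pins* return its weight to almost zero. The decoys then look attractive again. While this happens, a *bridge* prompt drives the next weight down, so the best prompt remains excluded. The construction and proof are in Appendix A.2.

**Corollary 1.** *Under Assumption 1, fix $\varepsilon,\delta,N_W,R$ and let $N\to\infty$. Uniformly over $1\le d\le N$,*

$$
\log^*T^*(N,d)=\Theta(Nd).
$$

*If $d=o(N)$, then $\log^*T^*(N,d)=(1+o(1))Nd$.*

The upper bounds follow from Theorem 1(b). For $d\le N/8$, the lower bounds follow from Theorem 2, because an unevaluated prompt cannot be recommended. For larger $d$, we use the instance of dimension $\lfloor N/8\rfloor$ and append zero coordinates. In particular, the height is $\Theta(N^2)$ over all centered Gaussian priors with variances at most one.

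## 5 Modifying the Acquisition Function

The instances of Theorem 2 use signed scores and very short representations. The next result shows that neither feature is essential. It also shows that a polynomially growing schedule need not give a polynomial budget.

**Theorem 3.** *Let $N\ge3$. Under Assumption 1, consider straight-line regression, so that $z_i=(1,x_i)^\top/\sqrt2$ with $x_i\in[0,1]$. Let the scores lie in $\{0,\frac12,1\}$, and let the warm-up evaluate every prompt except the best one $R$ times. Put $\Lambda=(10N)^7$. In each case below, there is such an instance whose unique best prompt is unevaluated at time $T$ with probability at least $1-1/N$.*

*(a) $\beta_t=\sqrt{2\log t}$, $R=(2\Lambda)^4$ and $T=\operatorname{tow}(N)$.*

*(b) $\beta_t=t^a$, $R=\lceil\Lambda^{2/(1-2ac)}\rceil$ and $T=\lfloor N^{c^{N-2}}\rfloor$, where $0<a<\frac12$ and $1<c<\frac1{2a}$.*

The proof is in Appendix A.3. Two changes to the rule remove these delays.

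**Proposition 1.** *Suppose Assumption 1 holds.*

*(a) If $\beta_t=t^a$ with $a>\frac12$, then $T_W+\lceil m^{1/(2a-1)}\rceil+16mN$ is sufficient.*

*(b) If $\beta_t=\sqrt{2\log t}$ and $\mu_t(i)$ is replaced in the index by its projection onto $[-1,1]$, then $T_W+\lceil e^{2m}\rceil+9mN$ is sufficient.*

For polynomial warm-ups, the exponent $1/2$ therefore separates doubly exponential delays from polynomial budgets. Above this exponent, the proof shows that M-UCB eventually selects only prompts whose counts are within a constant factor of the smallest. It then differs little from equal allocation. Clipping leaves every prediction inside the score range unchanged. Its budget is polynomial in $N$ for fixed $\varepsilon$ and $\delta$, since $e^{2m}\le e^2(4N/\delta)^{16/\varepsilon^2}$. Appendix A.4 contains the proof.

## 6 Conclusion

For Gaussian linear surrogates, the count bonus makes M-UCB consistent at every score vector. Under the logarithmic schedule, the best uniform budget is a tower of height $\Theta(Nd)$. A useful worst-case guarantee therefore requires further assumptions or a change to the rule, such as clipping.

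The results have several limitations. Our examples are misspecified, so they do not contradict the Bayesian theorem of [17], and they do not describe typical performance. We do not treat the Bayesian neural network used in the main experiments of [17]. The full tower also requires representations of very high precision. If all entries are multiples of $2^{-p}$, every nonzero Gram determinant is at least $2^{-2pd}$, and Lemmas 1 and 2 give a budget that is at most doubly exponential in $pd$. Finally, the leading constant of the height remains open when $d$ is proportional to $N$.

## A Proofs

We use Ville's inequality in the following form. If $\xi_0,\xi_1,\dots$ are independent standard normal variables and $(a_\tau)$ is predictable, then

$$
\mathbb P\Big(\exists t:\ \sum_{\tau<t}\big(a_\tau\xi_\tau-\tfrac12a_\tau^2\big)\ge L\Big)\le e^{-L}. \tag{3}
$$

Taking $a_\tau=\pm\eta$ shows that the averages $\bar\xi_r$ of the first $r$ variables satisfy

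$$
\mathbb P\big(\exists r\ge r':\ |\bar\xi_r|\ge\eta\big)\le2e^{-r'\eta^2/2}. \tag{4}
$$

### A.1 Proof of Theorem 1

For a set $S$ of at most $d$ prompts, let $G_S=\det(z_i^\top z_k)_{i,k\in S}$ and $r^S=\prod_{i\in S}r_i$. Both equal one when $S$ is empty. All sums over $S$ are restricted to $|S|\le d$.

**Lemma 1.** *Let $1\le H<H'\le\infty$. Suppose that each $G_S$ is at least $1/H$ or at most $1/H'$, and that $|\bar y_i(t)|\le B$ for all $i$. Then*

$$
\|w_t\|\le dB\Big(\sqrt H+(1+t)^d/\sqrt{H'}\Big).
$$

*Proof.* Let $u$ be a unit vector. The matrix determinant lemma and the expansion in principal minors give

$$
\det(V_t)(1+\lambda u^\top w_t)=\det\Big(I_d+\sum_i r_iz_i(z_i+\lambda\bar y_iu)^\top\Big)=\sum_S r^S\det\big((z_i+\lambda\bar y_iu)^\top z_k\big)_{i,k\in S}.
$$

At $\lambda=0$ this reads $\det V_t=\sum_S r^SG_S\ge1$. Now differentiate at $\lambda=0$. The minor indexed by $S$ contributes $\sum_{i\in S}\bar y_i\det(Z_S^{(i)}Z_S^\top)$. Here $Z_S$ has rows $z_k^\top$ for $k\in S$, and $Z_S^{(i)}$ has row $i$ replaced by $u^\top$. By Cauchy–Binet, Cauchy–Schwarz and Hadamard's inequality, each of these determinants is at most $\sqrt{G_S}$ in absolute value. Hence

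$$
\|w_t\|\le dB\,\frac{\sum_S r^S\sqrt{G_S}}{\sum_S r^SG_S}.
$$

If $G_S\ge1/H$, then $\sqrt{G_S}\le\sqrt H\,G_S$. For the remaining sets, use $\sum_S r^S\le(1+t)^d$. ∎

**Lemma 2.** *Let $\ell\ge1$ and $t_0\ge T_W$ be integers. Suppose that $\max_i|\mu_t(i)|\le M$ and $\beta_t\ge2M\sqrt\ell$ for $t_0\le t\le t_0+9\ell N$. Then every prompt has at least $\ell$ evaluations at time $t_0+9\ell N$.*

*Proof.* By (1), a prompt with $r_i<\ell$ has index at least $-M+2\beta_t/\sqrt\ell\ge M+\beta_t/\sqrt\ell$. A prompt with $r_i\ge9\ell$ has a strictly smaller index. If the conclusion failed, all $9\ell N$ selections would go to prompts with counts below $9\ell$. Each prompt would then be selected exactly $9\ell$ times, a contradiction. ∎

**Lemma 3.** *Let $q=Nd+2$ and $E=(2Nq)^q$. There are no sets $S_1,\dots,S_q$ for which the numbers $H_k=1/G_{S_k}$ are finite and satisfy $H_1\ge2$ and $H_{k+1}\ge H_k^E$ for all $k<q$.*

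*Proof.* Suppose such sets exist. Each $G_S$ is an integer polynomial in the $q-2$ coordinates of the representations. Its degree is at most $2N$, and the absolute values of its coefficients sum to at most $d!\,d^d\le2^{2N^2}$.

Consider the $E^q$ products $P_a=\prod_kG_{S_k}^{a_k}$ with $a\in\{0,\dots,E-1\}^q$. All their subset sums are supported on a common set of at most $(2NqE)^{q-2}$ monomials. Each coefficient has absolute value at most $E^q2^{2N^2qE}$, so it takes at most $2^{3N^2qE}$ values. Since

$$
3N^2qE\,(2NqE)^{q-2}<(2Nq)^qE^{q-1}=E^q,
$$

two of the $2^{E^q}$ subset sums coincide. Thus $\sum_ac_aP_a=0$ for some coefficients $c_a\in\{-1,0,1\}$ that are not all zero.

Evaluate this identity at the given representations. If $k$ is the largest position at which $a$ and $a'$ differ, then

$$
|\log P_a-\log P_{a'}|\ge\log H_k-(E-1)\sum_{i<k}\log H_i\ge\log H_1\ge\log2,
$$

because $(E-1)\log H_i\le\log H_{i+1}-\log H_i$. The largest nonzero term of the identity therefore exceeds all the others combined in absolute value. This is a contradiction. ∎

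**Consistency.** By the strong law, the sample means are almost surely bounded by a finite random $B$. Apply Lemma 1 with $H'=\infty$ and with $1/H$ the smallest positive $G_S$. It gives $\sup_t\|w_t\|<\infty$. Since $\beta_t\to\infty$, Lemma 2 applies for every $\ell$. All counts therefore diverge and all sample means converge, which proves (a).

**Accuracy of the sample means.** Let $\mathcal G$ be the event that all sample means are at most $\sqrt m$ in absolute value, and that those based on at least $m$ observations are within $\varepsilon/2$ of the true scores. Since $1+\sqrt{2\log(4N/\delta)}\le\sqrt m$, two applications of (4) give $\mathbb P(\mathcal G)\ge1-\delta$. On $\mathcal G$, the recommendation is within $\varepsilon$ of the best once all counts reach $m$.

**A gap between scales.** Starting from $H_0$, let $H_{k+1}$ be the smallest finite value $1/G_S$ exceeding $H_k^E$, or $\infty$ if there is none. By Lemma 3, this sequence reaches $\infty$ within $q$ steps. Put $F(H)=2^{H^{3E}}$, and take the first $k<q$ with $H_{k+1}\ge F(H_k)$. Write $H=H_k$. Then $F(H)\le F^{\circ q}(H_0)$, and each $G_S$ is at least $H^{-E}$ or at most $1/F(H)$.

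Let $T'=2^{H^{2E}}$. For $t\le T'$ we have $(1+t)^d\le2^{2NH^{2E}}\le\sqrt{F(H)}$. On $\mathcal G$, Lemma 1 therefore gives

$$
\|w_t\|\le M:=2N\sqrt m\,H^{E/2}.
$$

For $t\ge t_0:=\lceil T'/2\rceil$ we have $\beta_t^2\ge H^{2E}\ge4M^2m$. Also $t_0\ge T_W$ and $t_0+9mN\le T'$. By Lemma 2, all counts reach $m$ by time $T'\le F^{\circ q}(H_0)$.

**Height of the tower.** For $x\ge H_0$ we have $F(x)^{6E}\le2^{x^{6E}}$. Hence

$$
F^{\circ q}(H_0)\le\operatorname{tow}\big(q+\log^*(H_0^{6E})\big).
$$

Since $\log_2E\le8N^3$, we have $\log_2\log_2(H_0^{6E})\le H_0^2\le2^{H_0}$. Thus $\log^*(H_0^{6E})\le3+\log^*H_0$, which proves (b). ∎

### A.2 Proof of Theorem 2

All inequalities below hold for $N$ sufficiently large, uniformly in $d$ and in the stage index $k$.

**Construction.** Put

$$
K=\lceil N^{1/8}\rceil,\qquad J=\lceil\sqrt N\rceil,\qquad \chi=N^{-1/4},\qquad n=N-4d-K-J .
$$

Then $n\ge N-4d-2\sqrt N\ge1$. Define

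$$
h_1=N^{20},\quad h_{k+1}=2^{h_k},\quad t_k=h_k^8,\quad b_j=(j-1)(n+1)+1,\quad \kappa=h_2^{-1/4},\quad p_j=h_{b_{j+1}}^{-20}.
$$

The $N$ prompts are listed below, where $e_1,\dots,e_d$ is the standard basis.

| Type | Representation | Range |
|---|---|---|
| Decoys | $\sum_{j=1}^d h_{b_j+i}^{-6}\,e_j$ | $1\le i\le n$ |
| Bridges | $h_{b_j}^{-6}\,e_j$ | $1\le j\le d$ |
| Pins | $p_je_j$ and $-p_je_j$ | $1\le j<d$ |
| Guards | $g_0=0$ and $g_j=\frac12e_1+\kappa\sum_{l=2}^je_l$ | $1\le j\le d$ |
| Outer starters | $e_1$ | $K+1$ copies |
| Inner starters | $\chi e_1$ | $J$ copies |

The warm-up uses $N_W$ outer starters, and we may assume $T_W\le K$. The best prompt is $g_d$. Its score has no effect on the run until it is evaluated, so we analyze the run in which all scores equal $-1$.

The index of $g_0$ is always positive, so a prompt with a negative index is never selected. Write

$$
\alpha_t^*=\max_i\alpha_t(i),\qquad A_j(t)=\sum_i r_i(t)|z_{ij}|,\qquad \theta_t=w_{t,1}+\beta_t\sqrt{(V_t^{-1})_{11}}.
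$$

**Noise bounds.** Let $i_\tau$ be the prompt selected at time $\tau\ge0$, and let $y_\tau=-1+\xi_\tau$ be its observed score. Put $u_\tau=\mu_\tau(i_\tau)/(1+\sigma_\tau^2(i_\tau))$ for $\tau\ge T_W$, and $u_\tau=0$ otherwise. With $L=2\log N$, consider the following events.

- **(N1)** $\sum_{\tau<t}(a_\tau\xi_\tau-\frac12a_\tau^2)\le L$ for all $t$, both for $a_\tau=u_\tau$ and for each sequence $a_\tau=z_{i_\tau j}$ with $j\le d$.
- **(N2)** $\xi_\tau^2\le4\log(N(\tau+1))$ for all $\tau$.
- **(N3)** $|\theta_t|>\sqrt\kappa$ for $T_W\le t\le t_1$.

By (3), (N1) fails with probability at most $(d+1)/N^2$. By the Gaussian tail bound, (N2) fails with probability at most $2/N^2$.

For (N3), generate the observations of each prompt in advance. Fix a count vector that includes the warm-up and has total at most $t_1$. The corresponding value of $\theta$ is Gaussian with variance

$$
e_1^\top V^{-1}(V-I_d)V^{-1}e_1\ge\frac{V_{11}-1}{(1+t_1)^2}\ge\frac1{(1+t_1)^2},
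$$

since the eigenvalues of $V$ lie in $[1,1+t_1]$. A union bound over count vectors shows that (N3) fails with probability at most $(1+t_1)^{N+1}\sqrt\kappa\le N^{-2}$.

The total failure probability is at most $(d+4)/N^2\le1/N$. We assume (N1)–(N3) from now on.

**Step 1: Growth of the weights and indices.** Abbreviate $\mu=\mu_\tau(i_\tau)$, $\sigma=\sigma_\tau(i_\tau)$ and $\rho_\tau=(1+r_{i_\tau}(\tau))^{-1/2}$. The Sherman–Morrison formula gives the standard recursive least squares identity (cf. [3])

$$
Q_{\tau+1}-Q_\tau=y_\tau^2-\frac{(y_\tau-\mu)^2}{1+\sigma^2}=\frac{y_\tau^2\sigma^2+2y_\tau\mu-\mu^2}{1+\sigma^2}.
$$

During the warm-up, we bound this increment by $y_\tau^2$. Afterwards, (1) gives $0<\alpha_\tau^*\le\mu+3\beta_\tau\rho_\tau$. We have $-2u_\tau\le-\mu$ if $\mu\ge0$, and $-2u_\tau\le-2\mu$ if $\mu<0$. In both cases, $-2u_\tau\le-\alpha_\tau^*+6\beta_\tau\rho_\tau$. Using $\sigma^2\le\rho_\tau$ and $\mu u_\tau\ge u_\tau^2$, we obtain

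$$
Q_{\tau+1}-Q_\tau+\alpha_\tau^*\le(y_\tau^2+6\beta_\tau)\rho_\tau+2u_\tau\xi_\tau-u_\tau^2 .
$$

Moreover, $\sum_{\tau<t}\rho_\tau\le2\sum_i\sqrt{r_i(t)}\le2\sqrt{Nt}$. We sum over $\tau$ and apply (N1) and (N2). For an absolute constant $C$ and all $t\ge T_W$,

$$
Q_t+\sum_{T_W\le\tau<t}\alpha_\tau^*\le C\sqrt{Nt}\,\log(Nt)\le\max(t,t_1)^{0.51}. \tag{5}
$$

The last inequality uses $t_1=N^{160}$. In particular, $\|w_t\|\le\max(t,t_1)^{0.255}$.

**Step 2: Evaluations of the pins, bridges and decoys.** Let $t\ge t_1$. By (5), some time $\tau\in[T_W,t)$ has $\alpha_\tau^*\le2t^{-0.49}$. For each $l<d$, one of the pins $\pm p_le_l$ has posterior mean $p_l|w_{\tau,l}|\ge0$ at that time. By (1) and $\beta_\tau\ge1$, we have

$$
|w_{\tau,l}|\le2t^{-0.49}/p_l, \tag{6}
$$

and the count $r$ of this pin satisfies $1+r\ge t^{0.98}$. Counts do not decrease. Applying (2) and (5) to this pin at time $t$ therefore gives

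$$
|w_{t,l}|\le t^{-0.235}/p_l\qquad(t\ge t_1,\ l<d). \tag{7}
$$

Next, let $b_j\le k<b_{j+1}$, put $h=h_k$, and let $i$ be the bridge or decoy with $z_{ij}=h^{-6}$. Choose $\tau$ as above for $t=t_k=h^8$. The coordinates $l\ge j$ contribute at most $2h^{-6}\|w_\tau\|\le2h^{-3.96}$ to $|\mu_\tau(i)|$. The coordinates $l<j$ contribute only if $i$ is a decoy. In that case $k>b_j$, so $1/p_l\le h_{b_j}^{20}\le(\log_2h)^{20}$. By (1), (6) and $N\le h^{0.05}$,

$$
\frac2{\sqrt{1+r_i(\tau)}}\le\alpha_\tau^*+|\mu_\tau(i)|\le2h^{-3.92}\big(1+N(\log_2h)^{20}\big)+2h^{-3.96}\le h^{-3.5}.
$$

Thus $r_i(\tau)\ge h^7$, and

$$
A_j(t)\ge h_k\qquad(t\ge t_k,\ b_j\le k<b_{j+1}). \tag{8}
$$

**Step 3: The sign of a weight.** Fix $j$ and a time $T_W\le t\le t_{b_{j+1}}$ at which $g_j,\dots,g_d$ are unevaluated. Let $\nu_i=\mu_t(i)-z_{ij}w_{t,j}$ be the contribution of the other coordinates to prediction $i$. We first show that

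$$
|\nu_i|\le N^{-3}\quad\text{for every decoy }i,\text{ if }t\ge h_{b_j+1}. \tag{9}
$$

Here $t\ge2^{h_{b_j}}>t_1$. By (7), the earlier coordinates contribute at most $Nt^{-0.235}h_{b_j}^{20}$. By (5), the later coordinates contribute at most $Nh_{b_{j+1}+1}^{-6}\,t_{b_{j+1}}$. Each bound is below $N^{-3}/2$, which proves (9).

The $j$th normal equation reads

$$
(V_t)_{jj}\,w_{t,j}=\sum_{\tau<t}z_{i_\tau j}\,y_\tau-\sum_i r_iz_{ij}\nu_i .
$$

Only a pin can have $z_{ij}<0$, and $2tp_j\le1$. By (N1) and $z_{ij}^2\le|z_{ij}|$, the first sum is at most $-A_j/2+L+1$.

Only decoys contribute to the second sum, because every other prompt has $r_i=0$, $z_{ij}=0$ or $\nu_i=0$. If $t\ge h_{b_j+1}$, its absolute value is at most $A_j/4$ by (9). Otherwise, its absolute value is at most $t\,h_{b_j+1}^{-6}\|w_t\|\le1$. Hence $(V_t)_{jj}w_{t,j}\le2L-A_j/4$. Consequently,

$$
w_{t,j}\le2L,\qquad\text{and}\qquad -w_{t,j}\ge\frac{A_j}{8(V_t)_{jj}}\ \text{ if }A_j\ge16L. \tag{10}
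$$

**Step 4: The period before $t_1$.** We show by induction that the following statements hold for $T_W\le t\le t_1$.

- The guards $g_1,\dots,g_d$ are unevaluated.
- The total count $s$ of the outer starters is at most $K$.
- Each inner starter satisfies $r_i\chi^2\le K$.

They hold at time $T_W$. Assume they hold at a time $t<t_1$, and note that $\beta_t\le\sqrt{320\log N}$. Put $A'=A_1-s$. Every evaluated prompt other than an outer starter has $|z_{i1}|\le\chi$, so $(V_t)_{11}\le1+K+\chi A'$.

Suppose first that $A'\ge1/\chi$. Then (10) gives

$$
-w_{t,1}\ge\frac1{8\chi(K+2)}\ge7\beta_t .
$$

An outer starter has index at most $w_{t,1}+3\beta_t$. By (10), a guard other than $g_0$ has index at most $w_{t,1}/2+2N\kappa L+3\beta_t$. An inner starter with $(1+r_i)\chi^2>K$ has index at most $\chi(w_{t,1}+3\beta_t)$. All three bounds are negative, so the three statements persist.

Suppose next that $A'<1/\chi$. The inner starters then have total count below $\chi^{-2}\le J$. One of them is therefore unevaluated, and the third statement persists whichever prompt is selected. Since $s\le K$, one outer starter is also unevaluated. These two prompts have indices $2\beta_t+\chi\theta_t$ and $2\beta_t+\theta_t$. The larger is at least

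$$
2\beta_t+\theta_t/2+|\theta_t|/4 .
$$

By the triangle inequality and (5), each of $g_1,\dots,g_d$ has index at most

$$
2\beta_t+\theta_t/2+N\kappa(\|w_t\|+\beta_t)\le2\beta_t+\theta_t/2+\sqrt\kappa/4 .
$$

By (N3), none of these guards is selected.

It remains to exclude the outer starters when $s=K$. In that case $A_1\ge16L$ and $(V_t)_{11}\le2A_1$, so $w_{t,1}\le-1/16$ by (10). Also $(V_t^{-1})_{11}\le1/(1+K)$, and hence $\theta_t<0$. Every outer starter then has index at most $2\beta_t+\theta_t<2\beta_t+\chi\theta_t$. This completes the induction.

**Step 5: The period after $t_1$.** For $j=1,\dots,d$ in turn, we show that for $t_{b_j}\le t\le t_{b_{j+1}}$,

$$
g_j,\dots,g_d\text{ are unevaluated},\qquad\text{and}\qquad r_iz_{ij}^2\le K\text{ for all }i. \tag{11}
$$

At $t=t_{b_j}$, the first assertion follows from Step 4 or from the preceding value of $j$. The second holds for the starters by Step 4 if $j=1$, and trivially if $j>1$. Every other evaluated prompt has $|z_{ij}|\le h_{b_j}^{-6}$ and $r_i\le h_{b_j}^8$, so it holds for those as well.

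Assume (11) at a time $t$ with $t_k\le t<t_{k+1}$ and $b_j\le k<b_{j+1}$. Then $(V_t)_{jj}\le1+NK\le N^2$ and $\beta_t\le4\sqrt{h_k}$. By (8) and (10),

$$
D:=-w_{t,j}\ge\frac{A_j}{8N^2}\ge\frac{h_k}{8N^2}.
$$

The $j$th entry $g_{jj}$ of $g_j$ is at least $h_k^{-1/4}$. Since $h_k^{1/4}\ge N^5$, it follows that

$$
D\ge g_{jj}D\ge N^3\sqrt{h_k}/8>6\beta_t+2NL .
$$

By (10), every weight after the $j$th is at most $2L$. For each $l\ge j$, we therefore have

$$
\alpha_t(g_l)\le\mu_t(g_{j-1})-g_{jj}D+2NL+3\beta_t<\alpha_t(g_{j-1}).
$$

Thus none of $g_j,\dots,g_d$ is selected.

Let $i$ be any other prompt with $(1+r_i)z_{ij}^2>K$. Then $r_iz_{ij}^2\ge1$. Since $tp_j^2<1$, this prompt is a starter, bridge or decoy, and $z_{ij}>0$. For a starter or bridge, $\nu_i=0$. For a decoy, $t\ge z_{ij}^{-2}\ge h_{b_j+1}$, so (9) applies. Using (1), $D\ge6\beta_t$ and $A_j\ge r_iz_{ij}$, we obtain

$$
\alpha_t(i)\le N^{-3}-Dz_{ij}+3\beta_tz_{ij}\le N^{-3}-\frac{r_iz_{ij}^2}{16N^2}<0 .
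$$

This prompt is not selected either, so (11) holds at time $t+1$.

Taking $j=d$ shows that $g_d$ is unevaluated at time $t_{b_{d+1}}\ge h_{d(n+1)+1}\ge\operatorname{tow}(k_*)$. ∎

### A.3 Proof of Theorem 3

**Construction.** Let $s_1=T_W$. Put $s_{k+1}=4^{\sqrt{s_k}}$ in case (a) and $s_{k+1}=s_k^c$ in case (b). In both cases $s_{N-1}\ge T$, and $\beta_t^2/t$ is nonincreasing for $t\ge T_W$. For $t<s_{k+1}$, we have $\beta_t\le2s_k^{1/4}$ in case (a) and $\beta_t\le s_k^{ac}$ in case (b). Since $s_k\ge R$, the choice of $R$ gives

$$
\Lambda\beta_t\le\sqrt{s_k}\qquad(s_k\le t<s_{k+1}). \tag{12}
$$

Number the prompts $0,\dots,N-1$, and set

$$
(x_0,v_0)=(0,\tfrac12),\qquad (x_k,v_k)=(s_k^{-1/2},0)\ \text{ for }1\le k\le N-2,\qquad (x_{N-1},v_{N-1})=(1,1).
$$

Let $\eta=1/(36N)$. By (4), with probability at least $1-1/N$, the sample means of prompts $0,\dots,N-2$ stay within $\eta$ of their scores from time $T_W$ on. We work on this event.

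We prove by induction that, up to time $s_{N-1}$, the best prompt is unevaluated and every prompt satisfies $r_i\le3r_0$ and $r_ix_i^2\le1$. This holds at time $T_W$. Assume it holds up to a time $t<s_{N-1}$. In particular, $r_0(t)\ge t/(3N)$.

**The fitted slope.** Put

$$
A_t=\sum_i r_ix_i,\qquad C_t=\sum_i r_ix_i^2,\qquad Y=\sum_i r_i\bar y_i,\qquad Y'=\sum_i r_ix_i\bar y_i .
$$

Solving the normal equations gives $\mu_t(i)=\mu_t(0)-D_tx_i$, where

$$
D_t=\frac{A_tY-(2+t)Y'}{(2+t)(2+C_t)-A_t^2}.
$$

We have $|Y-r_0/2|\le\eta t$ and $|Y'|\le\eta A_t$, so the numerator lies in $[A_tt/(12N),\,A_tt]$. We also have $A_t^2\le tC_t$ and $C_t\le N-2$, so the denominator lies in $[t,\,2tN]$. Therefore

$$
\frac{A_t}{24N^2}\le D_t\le A_t. \tag{13}
$$

The same bounds hold at all times between $T_W$ and $t$.

**Growth of the slope.** We claim that $A_t\ge72N^2\beta_t$. Suppose not. Choose $k$ with $s_k\le t<s_{k+1}$, and put $x=x_k$ and $\bar r=72N^2\beta_t/x$. By (12),

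$$
R\le r_k(t)<\bar r\le72N^2t/\Lambda\le r_0(t)/18 .
$$

Prompt $0$ has thus been selected since the warm-up. Let $\tau<t$ be the last time it was selected. Then $1+r_0(\tau)=r_0(t)\ge18\bar r$ and $\tau\ge t/(3N)$. Comparing the indices of prompts $0$ and $k$ at time $\tau$ by (1) gives

$$
D_\tau x\ge\frac{2\beta_\tau}{\sqrt{2\bar r}}-\frac{3\beta_\tau}{\sqrt{18\bar r}}=\frac{\beta_\tau}{\sqrt{2\bar r}} .
$$

On the other hand, (13) gives $D_\tau\le A_\tau\le A_t<\bar rx$. Since $\beta_tx\le1/\Lambda$ by (12),

$$
\beta_\tau^2<2\bar r^3x^4=2\cdot72^3N^6\beta_t^3x<\frac{\beta_t^2}{3N}.
$$

This contradicts $\beta_\tau^2\ge\beta_t^2\tau/t$. The claim follows, and (13) gives $D_t\ge3\beta_t$.

**The next selection.** If a prompt $i\ne0$ is selected at time $t$, then (1) implies

$$
\frac{3\beta_t}{\sqrt{1+r_i}}\ge3\beta_tx_i+\frac{2\beta_t}{\sqrt{1+r_0}} .
$$

Hence $(1+r_i)x_i^2<1$, which excludes the best prompt. Also $1+r_i\le\frac94(1+r_0)\le3r_0$. This completes the induction. ∎

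### A.4 Proof of Proposition 1

We work on the event $\mathcal G$ of Appendix A.1. It suffices to show that all counts reach $m$ within the stated budgets.

For (a), Cauchy–Schwarz gives $Q_t=\sum_i r_i\bar y_i\mu_t(i)\le\sqrt{mt\,Q_t}$, so $Q_t\le mt$. This is the type of estimate used to enlarge the confidence bounds in [6]. For $t\ge m^{1/(2a-1)}$, (1) and (2) then give

$$
\frac{\beta_t}{\sqrt{1+r_i}}\le\alpha_t(i)\le\frac{4\beta_t}{\sqrt{1+r_i}} .
$$

The selected prompt therefore satisfies $1+r_i\le16\min_k(1+r_k)$. While some count is below $m$, only prompts with counts below $16m$ are selected. The counting argument of Lemma 2 proves the claim.

For (b), the proof of Lemma 2 applies to the clipped means with $M=1$ and $\ell=m$. Its condition $\beta_t\ge2\sqrt m$ holds for all $t\ge e^{2m}$. ∎
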